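# The price of convex relaxation for vertex penalizing functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the vertex penalizing functionals of Bredies, Pock and Wirth on images supported in a fixed square, for any admissible metric on the orientations that is bounded and even. The metric assigns a number to each of $K$ sectors of orientations. We show that the metric entropy of the unit ball is governed by the maximum of these numbers for the non-convex functional, and by their sum for the lifted relaxation and for every tighter convex one. Under power-law growth in $K$, the bounds match up to logarithms and determine the minimax exponents for denoising in white noise. For rotation invariant metrics, convexity then costs a power of the noise level. Neither a tighter relaxation nor an oracle choice of the regularization parameter recovers this loss.

## 1 Introduction

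Total variation regularization [16] is a standard tool for image restoration, and its statistical limits are well understood. For bounded images of bounded variation in white noise of level $\sigma$, the optimal $L^2$ error is $\sigma^{1/2}$ up to logarithms [8]. See [13, 17] for the discrete setting.

Curvature of the level lines is expected to be a stronger prior [15], but leads to non-convex problems. In [3], Bredies, Pock and Wirth consider a functional which, for polygonal level lines, reads

$$R(u)=\int_{\mathbb R}\Big(\alpha\,\mathrm{length}(\partial\{u<t\})+\beta\sum_{\text{vertices}}\rho(\vartheta^-,\vartheta^+)\Big)\,dt. \tag{1.1}$$

Here $\rho$ is a metric on the circle and $\vartheta^\pm$ are the orientations meeting in a vertex. They derive a convex relaxation $\overline R\le R$, called $\mathrm{TVX}_0$ for the discrete metric and $\mathrm{TVX}_1$ for the geodesic one. They also ask for tighter relaxations and propose intermediate and inhomogeneous metrics. The approach was extended to the elastica in [4], and Chambolle and Pock [6] proved that such relaxations are exact on sets with $C^2$ boundary. These works do not give denoising rates.

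The closest quantitative results known to us concern other classes. Dudley [10] estimated the entropy of sets with smooth boundaries. Curvelets [5] and $\alpha$-curvelets [12] approximate images with finitely many smooth edges almost optimally. The convex hull of the indicators of half-planes has entropy numbers of order $n^{-3/4}$, see Makovoz [14] and Siegel and Xu [18]. That convex relaxation can have a statistical cost is the theme of [7], where tighter relaxations reduce it.

In this paper we determine how much can be gained by changing the metric or tightening the relaxation. We assume that $\rho$ is bounded and even, and that the images vanish outside a square inside the domain. Divide the orientations into $K$ sectors, and let $\omega_{K,k}$ be the least cost of turning by at least $1/K$ from the $k$-th sector. Suppose that

$$K\max_k\omega_{K,k}^{-2}=K^{d_{\max}+o(1)},\qquad K\sum_k\omega_{K,k}^{-2}=K^{d_{\rm sum}+o(1)} \tag{1.2}$$

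with finite exponents. We prove that the entropy numbers and the minimax $L^2$ error of the unit ball are

$$n^{-\frac12-\frac1{2d}+o(1)}\qquad\text{and}\qquad\sigma^{\frac{d+1}{2d+1}+o(1)},$$

where $d=d_{\max}$ for $R$, and $d=d_{\rm sum}$ for every convex lower semi-continuous $J$ with $\overline R\le J\le R$. For the two metrics studied in [3], the exponents are as follows.

| Functional | $d$ | Entropy | Denoising |
|---|---|---|---|
| $\mathrm{TVX}_1$ and all tighter relaxations | 4 | 5/8 | 5/9 |
| $R$, geodesic metric | 3 | 2/3 | 4/7 |
| $\mathrm{TVX}_0$ and all tighter relaxations | 2 | 3/4 | 3/5 |
| $R$, discrete metric | 1 | 1 | 2/3 |

Least squares penalized by $J$ attains the exponent belonging to $d_{\rm sum}$. It cannot do better even on a pattern of parallel stripes with $R\le1$, however the regularization parameter is chosen.

Section 2 recalls the functionals and fixes the setting. Section 3 treats the non-convex functional and Section 4 its relaxations. Section 5 applies the results to denoising, and the last section lists what remains open.

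## 2 Functional lifting and turning costs

Let $\rho_0$ be the discrete and $\rho_1$ the geodesic metric on $S^1$, and let $\vartheta^\perp$ be the counterclockwise rotation of $\vartheta$ by $\pi/2$. The following assumption holds throughout.

**Assumption 2.1.** The metric $\rho$ on $S^1$ is

1. admissible in the sense of [3], i.e., a supremum of continuous metrics,
2. bounded, so that $\rho\le1$ after rescaling $\beta$,
3. even, i.e., $\rho(-\vartheta,-\vartheta')=\rho(\vartheta,\vartheta')$.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $\alpha,\beta>0$. Denote by $C_\rho$ the continuous functions on $S^1$ that are 1-Lipschitz for $\rho$. For a finite measure $\mu\ge0$ on $\Omega\times S^1$, set

$$T_\rho(\mu)=\sup\Big\{\int\vartheta\cdot\nabla_x\psi\,d\mu\ \Big|\ \psi,\nabla_x\psi\in\mathscr C_0,\ \psi(x,\cdot)\in C_\rho\text{ for all }x\Big\}.$$

Let $E$ be a set of finite perimeter, $\Gamma$ its reduced boundary, and $\tau$ the unit tangent that has $E$ on its left. The lifting $\mu_E$ is the image of $\mathscr H^1|_\Gamma$ under $x\mapsto(x,\tau(x))$.

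**Definition 2.2** ([3]). For $u\in L^1(\Omega)$, let

$$R(u)=\int_{\mathbb R}\alpha\|\mu_{\{u<t\}}\|_{\mathscr M}+\beta T_\rho(\mu_{\{u<t\}})\,dt,\qquad \overline R(u)=\inf_\mu\ \alpha\|\mu\|_{\mathscr M}+\beta T_\rho(\mu).$$

The infimum runs over all $\mu\ge0$ with

$$\int u\operatorname{div}\varphi\,dx=-\int\varphi(x)\cdot\vartheta^\perp d\mu\qquad\text{for all }\varphi\in\mathscr C_c^\infty(\Omega,\mathbb R^2). \tag{2.1}$$

By [3, Proposition 3.13], $T_\rho(\mu_P)$ is the vertex sum in (1.1) for a simple polygon $P$. By [3, Proposition 4.4], $\overline R$ is convex and lower semi-continuous, and $\alpha\mathrm{TV}\le\overline R\le R$. Both functionals are positively homogeneous. Since $\rho$ is even, they are invariant under $u\mapsto-u$, and $R(\chi_E)=\alpha\mathscr H^1(\Gamma)+\beta T_\rho(\mu_E)$.

We fix a closed square $Q\subset\Omega$, without loss of generality $Q=[-\pi,\pi]^2$. We work in $X=L^2(Q)$ with norm $\|\cdot\|$ and extend functions by zero. Some restriction at the boundary is necessary: if $\Omega$ is a square, small triangles cut off at a corner have $T_\rho=0$, and $\{R\le1\}$ is not relatively compact in $L^2(\Omega)$ modulo constants. We also fix $\zeta\in\mathscr C_c^\infty(\Omega,[0,1])$ with $\zeta=1$ near $Q$.

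A *relaxation* is a convex, lower semi-continuous functional $J$ on $X$ with $\overline R\le J\le R$. Writing $B_F=\{u\in X\mid F(u)\le1\}$, we have

$$\overline{\operatorname{conv}}\,B_R\subset B_J\subset B_{\overline R}. \tag{2.2}$$

**Definition 2.3.** For a power of two $K\geq 1$ and $1\le k\le K$, let $I_{K,k}\subset S^1$ be the arc of angles $[\pi(k-1)/K,\pi k/K[$. Define

$$\omega_{K,k}=\inf\{\rho(\vartheta,\vartheta')\mid\vartheta\in I_{K,k},\ \rho_1(\vartheta,\vartheta')\ge1/K\},$$

$$D_{\max}(K)=K\max_k\omega_{K,k}^{-2},\qquad D_{\rm sum}(K)=K\sum_k\omega_{K,k}^{-2}.$$

The costs $\omega_{K,k}$ are positive by lower semi-continuity, and

$$K\le D_{\max}(K)\le D_{\rm sum}(K)\le KD_{\max}(K),\qquad K^2\le D_{\rm sum}(K). \tag{2.3}$$

The entropy number $e_n(B)$ is the infimum of the radii for which $2^n$ balls of $X$ cover $B$. We put

$$a(d)=\frac12+\frac1{2d}.$$

Constants, including those in $\lesssim$ and $\asymp$, may depend on $\Omega,\alpha,\beta,\rho$ and on the exponents involved.

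Our lower bounds come from cubes. We say that $B$ contains an *$n$-cube of size $h$* if there are $u_0,v_1,\dots,v_n\in X$ such that

$$u_0+\sum_i\varepsilon_iv_i\in B\ \text{ for all }\varepsilon\in\{\pm1\}^n,\qquad\Big\|\sum_it_iv_i\Big\|\asymp hn^{-1/2}|t|\ \text{ for all }t\in\mathbb R^n.$$

For $n\ge8$, the Varshamov–Gilbert lemma [19, Lemma 2.9] provides at least $2^{n/8}$ vertices with mutual distances $\asymp h$. Hence $n$-cubes of size $n^{-a}$ for all large $n$ imply $e_n(B)\gtrsim n^{-a}$.

## 3 The vertex penalization functional

A level line can afford about $1/\omega_{K,k}$ turns by an angle $1/K$. Each turn lets us switch a parallelogram of length $\omega_{K,k}$ and width $\omega_{K,k}/K$ on or off. About $K\omega_{K,k}^{-2}$ such parallelograms fit into $Q$, which explains $D_{\max}$. We first make this precise and then prove the matching upper bound.

### 3.1 Staircase polygons

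Fix $K\ge2$, $n\geq1$ and a sector $k$, and write $\omega=\omega_{K,k}$. There are $\vartheta\in I_{K,k}$ and $\vartheta'\in S^1$ with

$$1/K\le t:=\rho_1(\vartheta,\vartheta')\le1,\qquad\rho(\vartheta,\vartheta')\lesssim\omega.$$

Indeed, take a pair in Definition 2.3 with $\rho\le2\omega$. If its angle exceeds 1, then $\omega\gtrsim1$, and any pair with angle $1/K$ will do instead.

Let $A\ge2$ be an absolute constant, to be chosen in Proposition 4.1, and put

$$L=\min(\lceil1/\omega\rceil,n),\qquad s_1=\frac{\vartheta}{4L},\qquad s_2=\frac{\vartheta'}{4AKL\sin t},\qquad Hy=y_1s_1+y_2s_2.$$

Then $|s_2|\le|s_1|$ and $|\det H|=1/(16AKL^2)$.

For $\nu\in\mathbb Z\times L\mathbb Z$ with $|H\nu|\le1$, the *row* $\nu$ consists of the $L$ *cells*

$$H\big(\nu+(p,p)+{]0,1[^2}\big),\qquad 0\le p<L.$$

All cells of this sector are disjoint. The lattice $H(\mathbb Z\times L\mathbb Z)$ has a basis of vectors of length at most $1/4$, so there are $\gtrsim KL$ rows.

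Consider the square $S=[-1,\frac12]\times[\frac12,2]$ and its lower right corner $S_0=[\frac14,\frac12]\times[\frac12,\frac34]$. For $\Sigma\subset\{0,\dots,L-1\}$, let

$$P(\Sigma)=\bigcup_{p=0}^{L-1}\big(S+(p,p)\big)\setminus\bigcup_{p\in\Sigma}\big(S_0+(p,p)\big).$$

**Lemma 3.1.** *For each row $\nu$, each $\Sigma$ and $|z|<1/4$, the polygon $P=H(\nu+z+P(\Sigma))$ lies in $Q$ and satisfies $R(\chi_P)\lesssim1$.*

*Proof.* Since $z+P(\Sigma)\subset[-3L,3L]^2$, the polygon lies in the disc of radius $5/2$. It is simple, has bounded perimeter and has $O(L)$ vertices. At all vertices except two, the orientations that meet are $\{\vartheta,\vartheta'\}$ or $\{-\vartheta,-\vartheta'\}$. Thus $R(\chi_P)\lesssim1+L\omega\lesssim1$. □

**Proposition 3.2.** *There is $c>0$ such that $B_R$ contains an $n$-cube of size $(Kn)^{-1/2}$ whenever $K\geq2$ and $n\le cD_{\max}(K)$.*

*Proof.* Use the sector with the smallest $\omega_{K,k}$. Observe that

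$$P(\Sigma)\subset\{-3\le y_1-y_2\le0,\ 0\le y_2\le L+1\}.$$

Therefore rows that are congruent modulo $4(\mathbb Z\times L\mathbb Z)$ give polygons with disjoint closures for $z=0$. One of the 16 congruence classes has at least $n$ cells. This is clear if $L=n$, and otherwise follows from $KL^2\ge D_{\max}(K)$ for small $c$.

Select $M$ rows from this class with $n\le ML\le2n$. Let $E$ be the union of their polygons, with an arbitrary $\Sigma$ in each row. By Lemma 3.1 and the subadditivity of $T_\rho$, we have $c'\chi_E/M\in B_R$ for a constant $c'>0$. Switching single corners changes this function by mutually orthogonal functions of norm $\asymp|\det H|^{1/2}/M\asymp K^{-1/2}n^{-1}$. Any $n$ of these switches give the cube. □

### 3.2 Polygonal approximation of level sets

A set with $R(\chi_E)<\infty$ is not given as a union of regular curves. We extract curves from it by solving matching problems on a fine grid.

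By a *chain* we mean a finite sum of winding number functions of closed polygonal curves. A chain is determined by the list of its oriented segments.

**Lemma 3.3.** *Suppose that $D_{\max}(K)\lesssim K^d$, and let $\kappa=(d-1)/(d+1)$. For every $E\subset Q$ with $R(\chi_E)<\infty$ and every $\delta\in{]0,1]}$, there is a chain $w$ with vertices in $Q\cap\delta\mathbb Z^2$ and at most $C\delta^{-\kappa}R(\chi_E)$ segments such that*

$$\|\chi_E-w\|_{L^1}\lesssim\delta R(\chi_E).$$

*Proof.* Put $\theta=\delta^{1-\kappa}$ and $\ell=\delta^\kappa=\theta^{(d-1)/2}$. The hypothesis gives

$$\rho(\vartheta,\vartheta')\gtrsim\ell\quad\text{whenever }\rho_1(\vartheta,\vartheta')\ge\theta. \tag{3.1}$$

Let $\Gamma$ and $\tau$ be as in Section 2, $T=T_\rho(\mu_E)$ and $P=\mathscr H^1(\Gamma)$. We may assume $P>0$.

*Step 1: Choice of a grid.* By De Giorgi's theorem [1], there is $\Gamma_0\subset\Gamma$ with $\mathscr H^1(\Gamma_0)\le\theta P$ such that $\Gamma\setminus\Gamma_0$ is a finite disjoint union of compact subsets of $C^1$ curves tangent to $\tau$. For all small $r\le\ell$, it follows that

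$$|(y-x)\cdot\tau(x)^\perp|\le\theta r\quad\text{if }x,y\in\Gamma\setminus\Gamma_0,\ |x-y|\le2r. \tag{3.2}$$

For bounded Borel functions $g$, the area formula gives

$$\int_\Gamma g|\tau_i|\,d\mathscr H^1=\int_{\mathbb R}\sum_{x\in\Gamma,\,x_i=t}g(x)\,dt,\qquad i=1,2.$$

Shift a square grid of mesh $r$ uniformly at random. Almost surely it meets $\Gamma$ in finitely many *crossings*, none is a grid vertex, and $\tau$ is transversal to the grid at each of them.

Almost surely, each grid line $\{x_i=t\}$ is also a Lebesgue point, for weak convergence, of the measures

$$t\mapsto\sum_{x\in\Gamma,\,x_i=t}\delta_{(x,\tau(x),\operatorname{sgn}\tau_i(x))}.$$

This follows by testing with a countable dense set of continuous functions. By Markov's inequality, we can fix such a grid with at most $6P/r$ crossings, of which at most $6\theta P/r$ lie in $\Gamma_0$.

According to the direction of $\tau$, each crossing is an *entry* of one grid square and an *exit* of another. Let $\chi_U^\epsilon$ be the indicator of the grid square $U$, mollified by a product kernel. The area formula and the properties of the grid yield, for continuous $g$,

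$$\lim_{\epsilon\to0}\int_\Gamma g(x,\tau)\,\tau\cdot\nabla\chi_U^\epsilon\,d\mathscr H^1=\sum_{\text{entries }p}g(p,\tau(p))-\sum_{\text{exits }p}g(p,\tau(p)). \tag{3.3}$$

*Step 2: Matching.* We have $\int_\Gamma\tau\cdot\nabla f\,d\mathscr H^1=0$ for smooth $f$. Taking $f=\chi_U^\epsilon$ and $f=x_i\chi_U^\epsilon$ shows that $U$ has equally many entries and exits, and that

$$\int_{\Gamma\cap U}\tau\,d\mathscr H^1=\sum_{\text{exits}}p-\sum_{\text{entries}}p. \tag{3.4}$$

For arbitrary $\psi_U\in C_\rho$, the function $\zeta(x)\sum_U\chi_U^\epsilon(x)\psi_U(\vartheta)$ is admissible in the definition of $T_\rho$. Hence (3.3) gives

$$\sum_U\Big(\sum_{\text{entries of }U}\psi_U(\tau(p))-\sum_{\text{exits of }U}\psi_U(\tau(p))\Big)\le T.$$

By duality for the assignment problem, the supremum of each bracket is the least $\rho$-cost of a bijection from entries to exits. Continuous potentials suffice here. Indeed, on the finitely many directions involved, $\rho$ is approximated by continuous metrics $\rho'\le\rho$, and functions that are 1-Lipschitz for $\rho'$ extend to elements of $C_\rho$.

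We obtain a permutation $p\mapsto p^+$ of the crossings, mapping the entries of each square to its exits, with

$$\sum_p\rho(\tau(p),\tau(p^+))\le T. \tag{3.5}$$

The steps $[p,p^+]$ form closed curves of total length $\lesssim P$. Let $w_r$ be their chain. By (3.4), the integrals of a smooth vector field $V$ along these curves and along $\Gamma$ differ by $O(rP\|\nabla V\|_\infty)$. Thus $\nabla w_r\to\nabla\chi_E$ in distributions as $r\to0$, and compactness in BV gives $w_r\to\chi_E$ in $L^1$. Fix $r$ so small that $\|w_r-\chi_E\|_{L^1}\le\delta P$.

*Step 3: Simplification.* Walk once along each cycle and divide it into arcs. End an arc as soon as it has $\lceil\ell/r\rceil$ steps, or $\tau$ differs by at least $\theta$ from its value at the start of the arc, or the cycle is finished. Replace each arc by its chord.

By (3.1), (3.5) and the triangle inequality, the first two rules apply $\lesssim(P+T)/\ell$ times. A cycle with one arc collapses to a point. In any other cycle, at least half of the arcs end by one of the first two rules. So $\lesssim R(\chi_E)/\ell$ chords remain.

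Consider an arc with initial direction $e$. It has diameter $\lesssim\ell$. Integrating along lines parallel to $e$, we see that the winding number of the arc closed by its chord has $L^1$ norm

$$\lesssim\ell\sum_{\text{steps}}|(p^+-p)\cdot e^\perp|.$$

By (3.2), a summand is $\lesssim\theta r$ unless $p$ or $p^+$ lies in $\Gamma_0$, in which case it is $\lesssim r$. The total over all arcs is therefore $\lesssim\ell\theta P=\delta P$.

Finally, round the vertices to $Q\cap\delta\mathbb Z^2$. This changes the chain in $L^1$ by $\lesssim\delta P+\delta^2R(\chi_E)/\ell\lesssim\delta R(\chi_E)$. □

**Proposition 3.4.** *If $D_{\max}(K)\lesssim K^d$, then $e_n(B_R)\lesssim n^{-a(d)}\log^2n$ for $n\ge2$.*

*Proof.* Treating positive and negative parts separately, let $0\le u\in B_R$. For $k\in\mathbb Z$ and $i\ge0$, choose a level $t\in{]i2^{-k},(i+1)2^{-k}[}$ at which $R(\chi_{\{u\ge t\}})$ does not exceed its mean over this interval. Call the corresponding set $E_{k,i}$, and put $u_k=2^{-k}\sum_i\chi_{E_{k,i}}$. Then

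$$|u-u_k|\le2^{-k},\qquad\sum_iR(\chi_{E_{k,i}})\le2^k.$$

We first dispose of very negative $k$. Fix $\kappa'\in{]\kappa,1[}$. If $R(\chi_E)$ is positive and small, Lemma 3.3 with $\delta=(2CR(\chi_E))^{1/\kappa'}$ gives a chain without segments. Hence $|E|^{1/2}\lesssim R(\chi_E)^{1+c}$ for some $c>0$, and $\|u_k\|\lesssim2^{ck}$ as $k\to-\infty$. Given $m\geq1$, we can thus choose $m'\lesssim m$, independently of $u$, with $\|u_{-m'}\|\lesssim2^{-m}$.

For $-m'<k\le m$, the function

$$\Delta_k=2^k(u_k-u_{k-1})=\sum_i\chi_{E_{k,i}}-2\sum_i\chi_{E_{k-1,i}}$$

is bounded by 3. Apply Lemma 3.3 to each set with $\delta=2^{k-2m}$. This gives a chain with $\lesssim2^{k+(2m-k)\kappa}$ segments at $L^1$ distance $\lesssim4^{k-m}$ from $\Delta_k$. After truncating its values to $[-3,3]$, the $L^2$ distance is $\lesssim2^{k-m}$.

Summing with weights $2^{-k}$ approximates $u$ up to $Cm2^{-m}$. Each segment is described by $O(m)$ bits, so $O(m2^{(1+\kappa)m})$ bits suffice in total. Since $1/(1+\kappa)=a(d)\le1$, the claim follows. □

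## 4 Convex relaxations

### 4.1 Superposing the orientations

Convexity allows us to overlay staircases from all sectors, which turns the maximum into a sum. To keep the sectors apart, we smooth the switches into nearly orthogonal wave packets. Nearly orthogonal families are used in the same way for ridge functions in [14, 18].

**Proposition 4.1.** *There is $c>0$ such that $\overline{\operatorname{conv}}\,B_R$ contains an $n$-cube of size $(Kn)^{-1/2}$ with center $u_0=0$ whenever $K\geq2$ and $n\le cD_{\rm sum}(K)$.*

*Proof.* Keep either the even or the odd sectors, whichever contribute more to $D_{\rm sum}(K)$. For small $c$, they have at least $n$ cells together. Select complete rows containing between $n$ and $2n$ cells in total.

Fix a smooth $G\ge0$, $G\neq0$, with compact support in $\{|z|<1/4\}$. Then $\Phi=\chi_{S_0}*G$ is supported in $]0,1[^2$. In a given sector, write

$$s_2=\varkappa s_1\pm\frac{|s_1|}{AK}\vartheta^\perp,\qquad\varkappa\in[0,1],$$

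and let $\phi=(\partial_2-\varkappa\partial_1)^2\Phi$. The $L^2$ norm of $\phi$ is bounded above and below uniformly in $\varkappa$. Transport $\phi$ to each selected cell by translation and $H$, and normalize it to a function $\phi_i$ with $\|\phi_i\|=1$. The normalizing factor is $\asymp K^{1/2}L$.

For signs $\varepsilon_p$, put $\Sigma^\pm=\{p\mid\varepsilon_p=\pm1\}$. Then

$$\sum_{p=0}^{L-1}\varepsilon_p\phi(\cdot-(p,p))=\int(\partial_2-\varkappa\partial_1)^2G(z)\,\big(\chi_{z+P(\Sigma^-)}-\chi_{z+P(\Sigma^+)}\big)\,dz.$$

By Lemma 3.1, any signed sum of the $\phi_i$ in one row lies in $CK^{1/2}L\,\overline{\operatorname{conv}}\,B_R$. Summing over the rows gives

$$\sum_i\varepsilon_i\phi_i\in CK^{1/2}n\,\overline{\operatorname{conv}}\,B_R. \tag{4.1}$$

It remains to prove near orthogonality. Within a sector, the $\phi_i$ are orthonormal. Let $f_k$ be a linear combination of those in sector $k$, and let $\vartheta_k$ be the direction $\vartheta$ chosen there. Let $g_k$ be the same combination with $\partial_1^2\Phi$ in place of $\phi$. Then $\|g_k\|\le C\|f_k\|$, and the Fourier transforms on $\mathbb R^2$ satisfy

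$$(\xi\cdot\vartheta_k)^2\hat f_k=(AK)^{-2}(\xi\cdot\vartheta_k^\perp)^2\hat g_k.$$

Suppose that $k$ and $k'$ have distance $m\ge2$ in $\mathbb Z/K\mathbb Z$. The lines spanned by $\vartheta_k$ and $\vartheta_{k'}$ then make an angle of at least $m/K$. Therefore

$$|\xi|^2\le C(K/m)^2\big((\xi\cdot\vartheta_k)^2+(\xi\cdot\vartheta_{k'})^2\big),$$

and Plancherel's theorem yields

$$|\langle f_k,f_{k'}\rangle|\le C(Am)^{-2}\|f_k\|\|f_{k'}\|$$

with $C$ independent of $A$. For large $A$, we conclude that $\frac12|t|^2\le\|\sum_it_i\phi_i\|^2\le\frac32|t|^2$. By (4.1) and convexity, any $n$ of the functions $v_i=\phi_i/(CK^{1/2}n)$ give the cube. □

### 4.2 An atomic decomposition

We now show that the lifted relaxation contains little more than these superpositions. We decompose according to the sizes of $|\xi|$ and $\xi\cdot\vartheta$, as in the averaging lemmas of kinetic theory [9]. The pieces are wave packets of all aspect ratios, compare [5, 12]. The main difficulty is that smooth functions of $\vartheta$ need not be Lipschitz for $\rho$.

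A *block* is a triple $(j,l,k)$ of integers with $0\le l\le j$ and $1\le k\le K:=2^{j-l}$. Let $\hat I_k$ be the closed $13/K$-neighborhood of $\pm I_{K,k}$. For fixed $K$, these sets have bounded overlap. Define

$$b_{jlk}=\sup_{\vartheta\in\hat I_k,\ \vartheta'\ne\vartheta}\min\big(K\rho_1(\vartheta,\vartheta'),1\big)\min\Big(\frac{2^{-l}}{\rho(\vartheta,\vartheta')},1\Big),\qquad r_{jlk}=K^{-1/2}b_{jlk}.$$

Since $\rho\le1$, we have $2^{-l}\le b_{jlk}\le1$. We write $\operatorname{aco}$ for the closed absolutely convex hull.

**Proposition 4.2.** *For each block there is a set $\mathscr D_{jlk}\subset X$ of $\lesssim2^{j+l}$ functions of norm $\lesssim r_{jlk}$ such that*

$$B_{\overline R}\subset C\Big(\operatorname{aco}\{\chi_Q\}+\sum_{0\le l\le j}\operatorname{aco}\bigcup_k\mathscr D_{jlk}\Big),$$

*where the sum denotes the closure of the set of finite sums.*

*Proof.* Let $u\in B_{\overline R}$, and choose $\mu$ satisfying (2.1) with $\|\mu\|_{\mathscr M}+T_\rho(\mu)\lesssim1$. Testing with $\zeta(x)(x_1,0)$ gives $|\int u|\lesssim1$. Let $f$ be a real trigonometric polynomial of mean zero. Testing with $\zeta\nabla\Delta^{-1}f$ gives

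$$\langle u,f\rangle=\int\zeta F\,d\mu,\qquad F(x,\vartheta)=\sum_{\xi\in\mathbb Z^2\setminus\{0\}}\frac{\mathrm i\,\xi\cdot\vartheta^\perp}{|\xi|^2}\hat f(\xi)e^{\mathrm i\xi\cdot x}.$$

*Step 1: Frequency decomposition.* Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put

$$\eta(t)=\chi(t)-\chi(2t),\qquad\eta_0(t)=\chi(t/2),\qquad\eta_l(t)=\eta(2^{-l-1}t)\quad(l\ge1).$$

The factors $\eta(2^{-j}|\xi|)\eta_l(\xi\cdot\vartheta)$ with $0\le l\le j$ sum to 1 for $|\xi|\ge1$. Inserting them splits $F$ into pieces $F_{jl}$.

Fix $(j,l)$ and write $b_k=b_{jlk}$. Let $f_k$ be the part of $f$ with frequencies $0<|\xi|\le2^{j+1}$ and $\xi^\perp/|\xi|\in\pm I_{K,k}$. For a fixed $e_k\in I_{K,k}$, these frequencies lie in the rectangle

$$|\xi\cdot e_k|\le2^{l+3},\qquad|\xi\cdot e_k^\perp|\le2^{j+1}. \tag{4.2}$$

Correspondingly $F_{jl}=\sum_kF_k$. The cutoffs force $|\xi\cdot\vartheta|\le8|\xi|/K$, so $F_k$ vanishes for $\vartheta\notin\hat I_k$.

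In the variables $y_1=2^{-l}\xi\cdot\vartheta$ and $y_2=2^{-j}\xi\cdot\vartheta^\perp$, the multiplier taking $f_k$ to $F_k(\cdot,\vartheta)$ is $2^{-j}$ times

$$\frac{\mathrm iy_2}{K^{-2}y_1^2+y_2^2}\ \eta\Big(\sqrt{K^{-2}y_1^2+y_2^2}\Big)\,\eta_l(2^ly_1).$$

These functions are supported in $[-4,4]^2$ and have uniformly bounded derivatives of each order. Their kernels are therefore bounded in $L^1(\mathbb R^2)$, and $\|F_k\|_\infty\lesssim2^{-j}\|f_k\|_\infty$.

For $l\ge1$, we have $|y_1|\ge1$ on the support. Dividing the multiplier by $\mathrm i\,\xi\cdot\vartheta$ gives a real function $\Psi_k$, vanishing off $\hat I_k$, with $\vartheta\cdot\nabla_x\Psi_k=F_k$. Differentiation in the angle acts on the multiplier as $Ky_2\partial_1-K^{-1}y_1\partial_2$. With $M_k=C2^{-j-l}\|f_k\|_\infty$, we thus obtain

$$|\Psi_k|\le M_k,\qquad|\Psi_k(x,\vartheta)-\Psi_k(x,\vartheta')|\le M_k\min\big(K\rho_1(\vartheta,\vartheta'),1\big). \tag{4.3}$$

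*Step 2: Admissible test functions.* We claim that

$$\Big|\int\zeta F_{jl}\,d\mu\Big|\lesssim N:=2^{-j}\max_kb_k\|f_k\|_\infty. \tag{4.4}$$

For $l=0$, this follows from $b_k=1$ and bounded overlap.

Let $l\ge1$. On the compact set $\hat I_k\times S^1$ we have $\min(K\rho_1,1)\le b_k(1+2^l\rho)$. By compactness, a maximum $\rho'\le\rho$ of finitely many continuous metrics satisfies $\min(K\rho_1,1)\le b_k(2+2^l\rho')$ there. Put $m_k=M_kb_k$ and

$$\Psi_k^-(x,\vartheta)=\min_{\vartheta'}\big(\Psi_k(x,\vartheta')+2^lm_k\rho'(\vartheta,\vartheta')\big),$$

$$\Psi_k^+(x,\vartheta)=\max_{\vartheta'}\big(\Psi_k(x,\vartheta')-2^lm_k\rho'(\vartheta,\vartheta')\big).$$

By (4.3), and since $\Psi_k$ vanishes off $\hat I_k$,

$$\Psi_k-2m_k\le\Psi_k^-\le\Psi_k\le\Psi_k^+\le\Psi_k+2m_k.$$

Let $\tilde\Psi_k=\max(\Psi_k^-,\min(0,\Psi_k^+))$. This function is continuous and $2^lm_k$-Lipschitz in $\vartheta$ for $\rho$. It satisfies $|\tilde\Psi_k-\Psi_k|\le2m_k$ and $|\tilde\Psi_k|\le|\Psi_k|\le2^lm_k$. In particular, it vanishes off $\hat I_k$.

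To restore smoothness in $x$, let $V_k$ be the kernel of the multiplier $\chi(2^{-l-3}\xi\cdot e_k)\chi(2^{-j-1}\xi\cdot e_k^\perp)$. Then $V_k*\Psi_k=\Psi_k$ and $\|V_k\|_{L^1}\lesssim1$. For $\vartheta\in\hat I_k$, we also have $\|\vartheta\cdot\nabla V_k\|_{L^1}\lesssim2^l+2^j/K\lesssim2^l$. Now write

$$F_{jl}=\vartheta\cdot\nabla_x\psi+\sum_k(\vartheta\cdot\nabla V_k)*(\Psi_k-\tilde\Psi_k),\qquad\psi=\sum_kV_k*\tilde\Psi_k.$$

Note that $2^lm_k\lesssim N$. By bounded overlap, the remainder term, $|\psi|$, and the $\rho$-Lipschitz constant of $\psi(x,\cdot)$ are all $\lesssim N$. Consequently,

$$\Big|\int\zeta\,\vartheta\cdot\nabla_x\psi\,d\mu\Big|\le\Big|\int\vartheta\cdot\nabla_x(\zeta\psi)\,d\mu\Big|+\int|\psi||\nabla\zeta|\,d\mu\lesssim N\big(T_\rho(\mu)+\|\mu\|_{\mathscr M}\big).$$

This proves (4.4).

*Step 3: Sampling.* Take a grid with spacings $2^{-l-4}$ along $e_k$ and $2^{-j-2}$ along $e_k^\perp$. It has $\lesssim2^{j+l}$ points in $[-4,4]^2$. By (4.2) and Bernstein's inequality, $\|f_k\|_\infty$ is at most twice the maximum of $|f_k|$ over these points.

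The rectangle (4.2) contains $\lesssim2^{j+l}$ integer points. Hence $f_k(x)=\langle f,g_x\rangle$ for a mean-zero function $g_x$ with $\|g_x\|\lesssim2^{(j+l)/2}$. Let $\mathscr D_{jlk}$ consist of the functions $2^{-j}b_kg_x$ for the above grid points $x$. For every real trigonometric polynomial $f$, we have shown

$$|\langle u,f\rangle|\lesssim|\langle\chi_Q,f\rangle|+\sum_{j,l}\max_k\max_{g\in\mathscr D_{jlk}}|\langle g,f\rangle|.$$

Each $\mathscr D_{jlk}$ may be projected onto the frequencies $|\xi|\ge2^{j-1}$ without affecting the argument, since only these enter $F_{jl}$. We do so. Then the same inequality holds for every $f\in X$: apply the argument to $\sum_{j\le j_0}\eta(2^{-j}|\xi|)\hat f$, whose function $F$ is $\sum_{j\le j_0}\sum_lF_{jl}$, and let $j_0\to\infty$. The Hahn–Banach theorem completes the proof. □

**Lemma 4.3.** *If $D_{\rm sum}(K)\lesssim K^d$, then for $0<r\le1$,*

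$$\sum_{r_{jlk}>r}2^{j+l}\lesssim r^{-2d}.$$

*Proof.* Let $r_{jlk}>r$, and take a pair $(\vartheta,\vartheta')$ witnessing this. Let $K'\ge K$ be the least power of two with $\rho_1(\vartheta,\vartheta')\ge1/K'$, and let $\vartheta\in\pm I_{K',k'}$. Then $\min(K\rho_1,1)\le2K/K'$ and $\rho\ge\omega_{K',k'}$ for this pair. Hence

$$r<\frac{2K^{1/2}}{K'}\min\Big(\frac{2^{-l}}{\omega_{K',k'}},1\Big).$$

It follows that $K'<4r^{-2}$ and

$$2^{j+l}=K4^l<4(K/K')^2r^{-2}\omega_{K',k'}^{-2}.$$

For fixed $K'$, $k'$ and $K$, only boundedly many $k$ are possible. The sums over $l$ and then over $K\le K'$ are geometric. So the blocks assigned to $(K',k')$ contribute $\lesssim r^{-2}\omega_{K',k'}^{-2}$. Since $d\ge2$ by (2.3), the total is

$$\lesssim r^{-2}\sum_{K'<4r^{-2}}\frac{D_{\rm sum}(K')}{K'}\lesssim r^{-2d}.\qquad\square$$

We also need a theorem going back to Ball and Pajor [2], see [20, Theorem 2.6.9]: *if a subset $\mathscr D$ of a Hilbert space is covered by $Cr^{-V}$ balls of radius $r$ for each $r\le1$, then $e_n(\operatorname{aco}\mathscr D)\lesssim n^{-1/2-1/V}$.*

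Together with Section 3, we arrive at the main result.

**Theorem 4.4.** *Let $\rho$ satisfy Assumption 2.1, let $J$ be any relaxation and let $d>0$. Let $(B,D)$ be either $(B_R,D_{\max})$ or $(B_J,D_{\rm sum})$. Then, for $n\geq2$:*

1. *If $D(K)\gtrsim K^d$, then $e_n(B)\gtrsim n^{-\frac12-\frac1{2d}}$.*
2. *If $D(K)\lesssim K^d$, then $e_n(B)\lesssim n^{-\frac12-\frac1{2d}}\log^2n$.*

*Proof.* For the first item, choose $K\asymp n^{1/d}$ with $n\le cD(K)$. Propositions 3.2 and 4.1, together with (2.2), give $n$-cubes of size $n^{-a(d)}$.

The second item for $B_R$ is Proposition 3.4. For $B_J$, it suffices to consider $B_{\overline R}$. Let $\mathscr D$ be the union of $\{\chi_Q\}$ and all $\mathscr D_{jlk}$. By Lemma 4.3, only $O(r^{-2d})$ of its elements have norm larger than $r$. Thus $e_n(\operatorname{aco}\mathscr D)\lesssim n^{-a(d)}$.

The same lemma gives $r_{jlk}\lesssim2^{-j/(2d)}$. Hence the terms with $j>C\log n$ in Proposition 4.2 have total norm $\lesssim1/n$ for large $C$. The sum of the other terms lies in $C'\log^2n\cdot\operatorname{aco}\mathscr D$. □

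**Example 4.5.** For a rotation invariant metric, all $\omega_{K,k}$ agree. Then $D_{\rm sum}=KD_{\max}$, and (1.2) gives $d_{\rm sum}=d_{\max}+1$. This is the largest gap that (2.3) allows.

For $\rho_0$ we find $(d_{\max},d_{\rm sum})=(1,2)$. For $\rho_1^s$ with $0<s\le1$ we find $(1+2s,2+2s)$. The intermediate metric $\min(\rho_0,\rho_1)$ proposed in [3] gives $(3,4)$, the same as $\rho_1$.

**Example 4.6.** Let $\rho$ be the length metric with density $|\sin t|^q$ in the angle $t$, where $q\ge0$. This is an inhomogeneous metric of the kind suggested in [3]. With $\bar k=\min(k,K+1-k)$, we have $\omega_{K,k}\asymp K^{-1}(\bar k/K)^q$. Therefore

$$d_{\max}=3+2q,\qquad d_{\rm sum}=\max(4,3+2q).$$

Convex relaxation changes the exponents exactly when $q<1/2$.

**Remark 4.7.** By (2.3), $e_n(B_J)\gtrsim n^{-3/4}$ for every metric satisfying Assumption 2.1 and every relaxation. So none of them improves on the exponent of $\mathrm{TVX}_0$.

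## 5 Application to image denoising

In this section we assume (1.2) with finite exponents, fix a relaxation $J$, and put

$$\gamma(d)=\frac{2a(d)}{2a(d)+1}=\frac{d+1}{2d+1}.$$

We observe $Y(v)=\langle u^\dagger,v\rangle+\sigma W(v)$, where $W$ is Gaussian white noise on $X$. The minimax error of $B\subset X$ is

$$\mathscr E_\sigma(B)=\inf_{\hat u}\sup_{u^\dagger\in B}\mathbb E\|\hat u-u^\dagger\|,$$

with the infimum over all estimators. In this model, the quadratic denoising problem of [3, Example 4.9] becomes

$$\hat u_\lambda=\operatorname*{argmin}_{u\in X,\ J(u)<\infty}\ \tfrac12\|u\|^2-Y(u)+\lambda J(u),\qquad\lambda>0. \tag{5.1}$$

**Lemma 5.1.** *Let $1/2<\gamma<\gamma(d_{\rm sum})$. The noise has a version that is linear on $\{\overline R<\infty\}$ and continuous on $B_{\overline R}$. Moreover, there is an integrable $Z\ge0$ such that, for all $v$ with $\overline R(v)<\infty$, all $\sigma>0$ and $\epsilon=\sigma^\gamma$,*

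$$\sigma|W(v)|\le\epsilon^2\overline R(v)+Z\epsilon\|v\|. \tag{5.2}$$

*Proof.* Write $\gamma=1/(1+p)$, so that $1/(2a(d_{\rm sum}))<p<1$. By Theorem 4.4, the logarithm of the covering number of $B_{\overline R}$ at radius $r$ is $\lesssim r^{-2p}$. Dudley's entropy theorem [11, Chapter 2] gives a continuous version. It is linear, since it is almost surely so on rational combinations of a countable dense set.

The same theorem and Gaussian concentration give

$$\sup\{|W(v)|\mid v\in B_{\overline R},\ \|v\|\le2^{-i}\}\le C2^{-i(1-p)}+2^{-i}G_i,$$

where the $G_i\ge0$ have uniformly Gaussian tails. Since $B_{\overline R}$ is bounded, only indices $i\ge i_0$ are needed. By homogeneity,

$$|W(v)|\le Z_0\|v\|^{1-p}\overline R(v)^p,\qquad Z_0=C\Big(1+\sum_{i\ge i_0}2^{-ip}G_i\Big),$$

and all moments of $Z_0$ are finite. As $\sigma=\epsilon^{1+p}$, Young's inequality gives (5.2) with $Z=Z_0^{1/(1-p)}$. □

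In particular, $|W(v)|$ is bounded by an arbitrarily small multiple of $\overline R(v)$ plus a multiple of $\|v\|$. The sublevel sets in (5.1) are therefore compact, and $\hat u_\lambda$ exists and is unique for all $\lambda>0$.

**Theorem 5.2.** *Let $\rho$ satisfy Assumption 2.1 and (1.2), and let $J$ be any relaxation. The following holds as $\sigma\to0$.*

1. *$\mathscr E_\sigma(B_R)=\sigma^{\gamma(d_{\max})+o(1)}$ and $\mathscr E_\sigma(B_J)=\sigma^{\gamma(d_{\rm sum})+o(1)}$.*
2. *If $1/2<\gamma<\gamma(d_{\rm sum})$ and $\lambda=\sigma^{2\gamma}$, then $\mathbb E\|\hat u_\lambda-u^\dagger\|\lesssim\sigma^\gamma$ for all $u^\dagger\in B_J$.*
3. *If $\gamma'>\gamma(d_{\rm sum})$, then for each small $\sigma$ there is a stripe pattern $u^\dagger\in B_R$ such that, with probability at least $1/2$,*
$$\|\hat u_\lambda-u^\dagger\|\ge\sigma^{\gamma'}\quad\text{for all }\lambda>0\text{ simultaneously}.$$

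*Proof.* We begin with the second item. Put $v=\hat u_\lambda-u^\dagger$ and $\epsilon=\sigma^\gamma$. Comparing with $u^\dagger$ in (5.1) gives

$$\tfrac12\|v\|^2+\epsilon^2J(\hat u_\lambda)\le\epsilon^2+\sigma W(v).$$

Since $\overline R(v)\le J(\hat u_\lambda)+1$, (5.2) yields $\frac12\|v\|^2\le2\epsilon^2+Z\epsilon\|v\|$. Hence $\|v\|\le2(1+Z)\epsilon$.

For the first item, suppose that $B$ contains $n$-cubes of size $n^{-a}$. The $2^{n/8}$ separated vertices have mutual Kullback–Leibler divergences $\lesssim n^{-2a}/\sigma^2$. With $n$ a large multiple of $\sigma^{-2/(2a+1)}$, Fano's inequality [19, Chapter 2] gives $\mathscr E_\sigma(B)\gtrsim\sigma^{2a/(2a+1)}$.

Conversely, suppose that $e_n(B)\lesssim n^{-a}$. Minimize $\frac12\|u\|^2-Y(u)$ over a corresponding net of $2^n$ points. Comparison with the point nearest to $u^\dagger$ bounds the error by $C(n^{-a}+\sigma G)$, where $G$ is the largest modulus of $2^n$ standard normal variables. As $\mathbb EG\lesssim\sqrt n$, the same choice of $n$ gives the matching upper bound. Theorem 4.4 and its proof now imply the first item.

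For the third item, choose $\gamma\in{]1/2,\gamma(d_{\rm sum})[}$ and $0<d<d_{\rm sum}$ such that

$$1-d(2\gamma-1)<\gamma'. \tag{5.3}$$

This is possible because $1-d(2\gamma(d)-1)=\gamma(d)$. Let $\epsilon=\sigma^\gamma$, $M=\lceil1/\epsilon\rceil$ and

$$u^\dagger=\frac cM\sum_{i=0}^{M-1}\chi_{[0,1]\times[i/M,(i+1/2)/M]}.$$

For small $c$, we have $u^\dagger\in B_R$ and $\|u^\dagger\|\le\epsilon$. Again write $v=\hat u_\lambda-u^\dagger$.

*Large $\lambda$ removes the stripes.* Let $f(x)=\sin(2\pi Mx_2)$ on $Q$. Then $\langle u^\dagger,f\rangle=c/(\pi M)$, while $|\langle u,f\rangle|\le\mathrm{TV}(u)/(2\pi M)$ for all $u\in X$. Hence

$$\epsilon\lesssim\|v\|+\epsilon J(\hat u_\lambda).$$

Comparing with 0 in (5.1) and using (5.2), we get

$$(\lambda-\epsilon^2)J(\hat u_\lambda)\le(1+Z)\epsilon\|\hat u_\lambda\|-\tfrac12\|\hat u_\lambda\|^2\le\tfrac12(1+Z)^2\epsilon^2.$$

The event $Z\le4\mathbb EZ$ has probability at least $3/4$. For a sufficiently large constant $\Lambda$, it implies $\|v\|\gtrsim\sigma^\gamma$ for all $\lambda\ge\Lambda\epsilon^2$.

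*Small $\lambda$ retains the noise.* Let $w\in\overline{\operatorname{conv}}\,B_R$. Then $J(tw)\le t$ for all $t\ge0$. Convexity gives $J((1-s)u+tw)\le(1-s)J(u)+t$ for $0<s<1$, and lower semi-continuity gives $J(u+tw)\le J(u)+t$. Varying $\hat u_\lambda$ in the direction $w$, we obtain

$$\sigma W(w)\le\lambda+\langle v,w\rangle. \tag{5.4}$$

Take the centered $n$-cube of size $n^{-a(d)}$ from Proposition 4.1, and let $w=\sum_i\operatorname{sgn}(W(v_i))v_i$. Choose $c_1>0$ so that a standard normal variable has modulus below $c_1$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the indices satisfy $|W(v_i)|\ge c_1\|v_i\|$. In that case $W(w)\ge c_2n^{-1/(2d)}$.

For all $\lambda\le\Lambda\epsilon^2$, (5.4) now gives

$$c_2\sigma n^{-1/(2d)}\le\Lambda\epsilon^2+C\|v\|\,n^{-1/2-1/(2d)}.$$

Choose $n=\lfloor(c_2\sigma/(2\Lambda\epsilon^2))^{2d}\rfloor$, which tends to infinity since $\gamma>1/2$. Then

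$$\|v\|\gtrsim\sigma\sqrt n\asymp\sigma^{1-d(2\gamma-1)}.$$

Both events hold together with probability at least $1/2$. The claim follows from (5.3) and $\gamma<\gamma'$. □

## 6 Conclusions

For bounded, even metrics with power-law turning costs, we determined the entropy and denoising exponents of the vertex penalizing functionals and of all their relaxations between $\overline R$ and $R$. On its own unit ball, each has a denoising exponent strictly above the value $1/2$ of total variation. The lifted relaxation of [3] already has the same exponents as the convex envelope, and no metric in the class takes a relaxation beyond the value $3/5$ of $\mathrm{TVX}_0$. The non-convex functional has a better exponent exactly when $d_{\max}<d_{\rm sum}$, which includes all rotation invariant metrics in the class.

We have not determined the logarithmic factors in Theorem 4.4. The third item of Theorem 5.2 concerns relaxations of $R$ and does not exclude other convex methods, such as thresholding in a directional frame. It also remains to treat images that reach the boundary of the domain, and to transfer the rates to the finite difference scheme of [3].
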